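# Q-Learning with Shift-Aware Upper Confidence Bound: A Short Regret Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Bui, Parker, Ghobadi and Liu (2026). It asserts that Density-QUCB (DQUCB) has regret $\mathcal O((1+\epsilon)\sqrt{H^5SAK\iota})$, with $\iota=\log(SAHK/\delta)$, when the transitions of an episodic Markov Decision Process (MDP) change after episode $\bar K$. **For an arbitrary $\bar K\le K$ the theorem is false, so it has no proof at that strength.** With two states, two actions and horizon two, the regret can be linear in $K$ even when the density is exact. We prove the stated bound, with an absolute constant, for shifts of total-variation size $\Delta$ with $\Delta^2\bar K\le H\iota$, under explicit bounds on the density estimate. This covers every fixed shift as $K\to\infty$. The proof rests on one telescoping identity and uses no earlier result on Q-learning. It also simplifies the classical proof for the case without a shift. The same identity yields our counterexamples, including one to the companion theorem for discounted MDPs.

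## 1 Introduction

In non-stationary Reinforcement Learning (RL), an agent learns in an environment whose dynamics may change. When the dynamics are the same in every episode, Q-learning with an Upper Confidence Bound (QUCB) has regret $\mathcal O(\sqrt{H^5SAK\iota})$ (Jin et al., 2018). Bui et al. (2026), cited below as [B], divide the bonus of QUCB by an estimated transition density. Their Theorem 4.1 claims that the resulting algorithm, DQUCB, keeps this rate through an abrupt shift.

However, a larger bonus only raises the value of the action just played. If that action has become worse, its value needs to fall, and the learning rate may already be too small for this. If an abandoned action has become better, its value is never updated. Each effect causes linear regret. The bound does survive when the bonus covers the bias in the data collected before the shift.

| Shift | Regret of DQUCB | Result |
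|---|---|---|
| Fixed shift, $K\to\infty$ | as claimed | Thm. 1 |
| $\Delta^2\bar K\le H\iota$ | as claimed | Thm. 1 |
| $\bar K=47K/48$ and $\Delta^2\bar K\gg\iota$ | can be $\Omega(\Delta K)$ | Thm. 2 |
| $\bar K=\mathcal O(\iota^3)$ and $\Delta=1$ | can be $\Omega(K)$ | Thm. 3 |
| Discounted, constant gaps | can be $\Omega(T)$ | Thm. 4 |

*Table 1: Where the bounds of [B] hold and fail. The first two rows also use the conditions on the density in Thm. 1.*

Table 1 summarizes the results, which are of two kinds:

- We give a short, self-contained proof of the bound of [B] in a range that includes every fixed shift with $K$ large (Apd. A.3).
- We show that no choice of the bonus constant makes either theorem of [B] hold for all shift times (Apd. A.4–A.6).

## 2 Preliminary

### 2.1 Finite-horizon episodic MDP under distribution shifts

There are $S$ states, $A$ actions and $K$ episodes of $H$ steps, with deterministic rewards $r_h(s,a)\in[0,1]$. The transition kernels are $\mathbb P_h$ in episodes $k\le\bar K$ and $\bar{\mathbb P}_h$ afterwards. An adversary who sees the past chooses each initial state $s_1^k$. Bars mark the value functions of the second MDP. If $\pi_k$ is the policy of episode $k$, then

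$$\mathrm{Regret}(K)=\sum_{k\le\bar K}(V_1^*-V_1^{\pi_k})(s_1^k)+\sum_{k>\bar K}(\bar V_1^*-\bar V_1^{\pi_k})(s_1^k).$$

The size of the shift is $\Delta=\max_{h,s,a}\frac12\|\mathbb P_h(\cdot|s,a)-\bar{\mathbb P}_h(\cdot|s,a)\|_1\le1$.

### 2.2 Infinite-horizon discounted MDP under distribution shifts

Here there is a single trajectory with discount factor $\gamma$, and the kernel changes after step $\bar T$. With $\pi_t$ the policy at step $t$,

$$\mathrm{Regret}(T)=\sum_{t\le\bar T}(V^*-V^{\pi_t})(s_t)+\sum_{\bar T<t\le T}(\bar V^*-\bar V^{\pi_t})(s_t).$$

Each term is at least the sub-optimality gap of the action played. This gap is $V^*(s_t)-Q^*(s_t,a_t)$ before the shift and its barred version afterwards.

## 3 Density Q-Learning UCB

Write $w=1/p(s'|s,a;\theta)\ge0$ for the reciprocal of the density estimate at the observed transition, and let $\alpha_t=(H+1)/(H+t)$.

**In the episodic setting**, DQUCB starts from $Q_h\equiv H$ and acts greedily with respect to $Q_h$. It keeps $V_h(s)=\min\{H,\max_aQ_h(s,a)\}$ and $V_{H+1}=0$. At the $t$-th visit to $(h,s,a)$, with next state $s'$, it sets

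$$Q_h(s,a)\leftarrow(1-\alpha_t)Q_h(s,a)+\alpha_t\,[\,r_h(s,a)+V_{h+1}(s')+b_t\,],\qquad b_t=cw\sqrt{H^3\iota/t}.$$

We call the bracket the *target*. QUCB is the case $w\equiv1$.

**In the discounted setting**, $H=\ln(2/(1-\gamma))/\ln(1/\gamma)$. Two tables $Q,\hat Q$ start at $1/(1-\gamma)$, and actions are greedy for $Q$. The $n$-th visit to $(s,a)$ updates $Q$ with rate $\alpha_n$ and target

$$r(s,a)+\gamma\hat V(s')+\frac{c_2w}{1-\gamma}\sqrt{\frac{H\log(SAT(n+1)(n+2))}{n}},\qquad \hat V(s')=\max_{a'}\hat Q(s',a').$$

It then sets $\hat Q(s,a)\leftarrow\min\{\hat Q(s,a),Q(s,a)\}$.

**The density error.** In [B], the ideal value of $p$ is described both as a transition likelihood and as a ratio of kernels. The proofs there use the ratio, which is $\mathbb P_h/\bar{\mathbb P}_h$ in the episode of the shift and $1$ otherwise. The parameter $\epsilon$ is the error in $1/p$. For the upper bound we make this precise as follows.

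**Assumption 1.** There are an integer $K_0\ge0$ and numbers $L\ge2$, $\epsilon\ge0$ such that $1/L\le w\le L$ in the first $K_0$ episodes and $1/2\le w\le1+\epsilon$ afterwards.

The exact ratio satisfies this with $K_0=\bar K+1$ and $\epsilon=0$, provided its bonus is finite. The bounds after episode $K_0$ hold whenever $|w-1|\le\epsilon\le1/2$.

For the lower bounds, call a transition *static* if it is deterministic and unaffected by the shift. On a static transition the ideal value of $p$ is $1$ under both descriptions, so $w\le1+\epsilon$ there.

## 4 Theoretical analysis

We begin with the upper bound.

**Theorem 1.** *Let $c=12$ and $\delta\in(0,1)$. Suppose that Assumption 1 holds and*

$$\Delta^2\bar K\le H\iota,\qquad L^2K_0\le\min\{H\iota,K\}.\tag{1}$$

*Then, with probability at least $1-\delta$, DQUCB satisfies*

$$\mathrm{Regret}(K)\le300\,(1+\epsilon)\sqrt{H^5SAK\iota}.$$

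**Remark 1 (a fixed shift).** Fix the two MDPs and $\bar K,K_0,L$. Since $\iota\ge\log K$, condition (1) holds for all large $K$. For the finitely many other $K$, the regret is at most $HK$. Under Assumption 1, Theorem 4.1 of [B] is therefore true as an asymptotic statement about a fixed shift, which is the limit taken in Remark 4.2 of [B]. However, $K$ may have to be exponential in $\bar K$ before (1) holds. Theorem 1 also covers $w\equiv1$, so this limit does not separate DQUCB from QUCB.

The next result shows that a restriction on the shift is necessary.

**Theorem 2.** *Let $H=S=A=2$, $c>0$, $W\ge1$ and $\delta\in(0,1)$. Let $K$ be a multiple of $48$, and suppose*

$$14000\,(1+cW)\sqrt{\iota/K}\le\Delta\le1.$$

*There is an MDP with a shift of size $\Delta$ at $\bar K=47K/48$ with the following property. If $w\le W$ on static transitions, then $\mathrm{Regret}(K)\ge\Delta K/192$ with probability at least $1-\delta$.*

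**Remark 2 (an arbitrary shift time).** Take $\Delta=1/2$, $\delta=1/4$, $W=1+\epsilon$ and $K$ large. The regret is then at least $K/384$ with probability at least $3/4$, whatever the constant $c$. This contradicts Theorem 4.1 of [B], already for $\epsilon=0$. All nonzero transition probabilities in this example lie in $\{1/4,3/4,1\}$, so the density ratios are bounded.

For general $\Delta$, the lower bound exceeds the claimed bound by a factor of order $\sqrt{\Delta^2\bar K/\iota}$. Hence, at $H=S=A=2$, the first condition in (1) cannot be relaxed by an unbounded factor.

**Remark 3 (the step that fails in [B]).** The proof of Lemma A.2 in [B] needs a weighted average of samples of $\bar V^*_{h+1}(s')$ to concentrate around $\bar{\mathbb P}_h\bar V^*_{h+1}$. At the shift it rescales the old deviation by $\bar{\mathbb P}_h/\mathbb P_h$, and afterwards it bounds only the new samples. But the old samples stay in the average, each with bias $(\mathbb P_h-\bar{\mathbb P}_h)\bar V^*_{h+1}$. In our example this bias is $\Delta$, and the old samples keep at least $7/8$ of the weight.

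The bound can also fail for a very early shift.

**Theorem 3.** *Let $H=A=2$ and $S=3$. Suppose that $w=1$ on static transitions and that ties are broken in a fixed order. For each $c>0$ there is $C>0$ such that, whenever $K\ge C\iota^3$, some deterministic MDP with a shift at $\bar K\le C\iota^3$ gives $\mathrm{Regret}(K)\ge(K-\bar K)/2$.*

Finally, Theorem 4.3 of [B] claims regret $\mathcal O(\log T)$ in the discounted setting when the gaps and the other parameters are fixed. This also fails for an arbitrary shift time.

**Theorem 4.** *Let $\gamma=1/2$, $S=A=2$, $c_2>0$ and $W\ge1$. There are two fixed kernels, with minimum positive gaps $13/88$ and $1/64$, for which the following holds. If $\bar T=0.99\,T$ and $w\le W$ on static transitions, then $\mathrm{Regret}(T)\ge T/25600$ with probability tending to one as $T\to\infty$ through multiples of $400$.*

**What makes the proof shorter.** The simplest earlier argument we know is that of Jin et al. (2018) for $\Delta=0$, on which [B] builds. It proves three groups of estimates for the learning-rate weights, including an infinite-series identity. It then bounds each $Q$-error from both sides, regroups a double sum over episodes and earlier visits, and compares two error sequences.

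We instead sum the update rule itself, which telescopes (Lemma 1). This removes the series, the pointwise upper bound on the $Q$-error and the regrouping. The weights are needed only for optimism, where it suffices that they increase. The proofs are in Apd. A.

## 5 Related work

**Analyses of optimistic Q-learning.** The learning rate, the optimism induction and the role of the factor $1+1/H$ are due to Jin et al. (2018). Our Lemma 1 replaces their Lemma 4.1(c) and the regrouping that uses it. Wang et al. (2020) treat the discounted algorithm, and Wang et al. (2022) allow bounded multipliers on the bonus in a stationary MDP. Writing regret as a sum of gaps is standard (Simchowitz and Jamieson, 2019; Yang et al., 2021). Multiplying a recursion by its index so that it telescopes is familiar from stochastic gradient methods (Lacoste-Julien et al., 2012).

**Learning under shifts.** Mao et al. (2021) enlarge the bonus to cover the bias of old data, an idea also used in Theorem 1. Both failure mechanisms are known for bandits. Mendelson and Tadmor (2025) use the inertia of empirical averages to force linear regret on UCB, and Garivier and Moulines (2011) hide a change in a rarely played arm. Theorems 2–4 carry these mechanisms over to DQUCB.

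Other algorithms handle shifts by testing and restarting. Wei and Luo (2021) give such a reduction with a stated $\tilde{\mathcal O}(\sqrt K)$ guarantee for one shift. Gerogiannis et al. (2026) report a gap in that analysis, and obtain this rate under reachability and separation assumptions. Our proofs do not rely on any of these results.

## 6 Conclusion and Discussion

The regret bound of [B] has a short proof when the shift is early or small in the sense of (1). It is false for arbitrary shift times, so a general guarantee requires a different algorithm. For shifts of constant size and fixed $H$, our results leave open the range of $\bar K$ between order $\iota$ and order $\iota^3$. They concern worst-case guarantees and do not address the experiments in [B].

## A Proofs

### A.1 Notations

We write $Q_h^k,V_h^k$ for the tables at the start of episode $k$. At step $h$ of that episode, the pair played is $(s_h^k,a_h^k)$ and the bonus is $b_h^k$. The symbol $\mathbb E_k$ denotes expectation given the earlier episodes and $s_1^k$.

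Along its own visits, any $Q$-entry minus a constant follows the recursion

$$x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t,\tag{2}$$

where $z_t$ is the target minus the same constant.

Our only probabilistic tool is the Azuma–Hoeffding inequality. Let $\xi_1,\dots,\xi_n$ be martingale differences such that, given the past, $\xi_i$ lies in an interval of deterministic length $\ell_i$. Then for $u>0$, each of the events $\sum_i\xi_i>u$ and $\sum_i\xi_i<-u$ has probability at most $\exp(-2u^2/\sum_i\ell_i^2)$.

We often take $\xi_i$ to be a centered function of the next state at the $i$-th visit to a fixed entry, with $\xi_i=0$ if that visit never occurs. These are martingale differences, because a visit is determined before its next state is drawn.

### A.2 Useful Lemmas

**Lemma 1 (telescoping).** *If (2) holds and $x_n\ge0$, then*

$$\sum_{t=1}^nx_{t-1}\le x_0+\Big(1+\frac1H\Big)\sum_{t=1}^nz_t.$$

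**Lemma 2 (averaging).** *For $t\ge1$, recursion (2) gives $x_t=\sum_{i=1}^t\alpha_t^iz_i$. The weights are deterministic, sum to one, and satisfy $0<\alpha_t^1\le\dots\le\alpha_t^t=\alpha_t$. Consequently:*

*(a) The first $n$ weights sum to at most $\min\{1,n/t\}\le\sqrt{n/t}$.*

*(b) For martingale differences with conditional ranges of length at most $\ell$,*

$$\Pr\Big(\sum_{i\le t}\alpha_t^i\xi_i<-u\Big)\le\exp\Big(-\frac{2u^2}{\ell^2\alpha_t}\Big).$$

The last lemma is used only for the counterexamples.

**Lemma 3.** *Let $H=A=2$. Suppose that an action $a$ at step 1 in state $0$ pays $\rho$ and always leads to a state $z$ whose step-2 rewards are zero. Suppose that the bonuses of this entry and of both step-2 entries at $z$ are at most $\beta/\sqrt t$. Then $Q_1(0,a)\ge\rho$ at all times. Moreover, over any initial run of episodes in which $z$ is reached at most $n$ times,*

$$\sum_{k:\,(s_1^k,a_1^k)=(0,a)}\big(Q_1^k(0,a)-\rho\big)\le8+12\beta\sqrt n.$$

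The three proofs are in Apd. A.7.

### A.3 Proof of Theorem 1

If $A=1$ the regret is zero, so assume $A\ge2$, which gives $e^\iota\ge2$. Put $\sigma_t=\sqrt{H^3\iota/t}$ and $R=\sqrt{H^3SAK\iota}$. By (1), $H\Delta\bar K\le R$.

We compare every episode with the MDP after the shift. Define

$$g_h^k=\bar V_h^*(s_h^k)-\bar Q_h^*(s_h^k,a_h^k)\in[0,H],\qquad \zeta_h^k=r_h(s_h^k,a_h^k)+\bar V_{h+1}^*(s_{h+1}^k)-\bar Q_h^*(s_h^k,a_h^k).$$

Given the past and the pair played, $\zeta_h^k$ lies in an interval of length $H$. By the Bellman equation, its conditional mean is zero for $k>\bar K$ and at most $H\Delta$ in absolute value for $k\le\bar K$. The error $(Q_h-\bar Q_h^*)(s,a)$ follows (2), and a visit in episode $k$ supplies the input

$$z=(V_{h+1}^k-\bar V_{h+1}^*)(s_{h+1}^k)+\zeta_h^k+b_h^k.\tag{3}$$

Let $\xi_i$ be the centered value of $\zeta$ at the $i$-th visit to a given entry. Consider the inequalities

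$$\sum_{i\le t}\alpha_t^i\xi_i\ge-2\sigma_t,\qquad \sum_k\zeta_h^k\le2R,\qquad \sum_k\mathbb E_k\sum_hg_h^k\le\sum_{k,h}g_h^k+HR,\tag{4}$$

the first for every entry and every $t\le K$, and the second for every $h$. Each fails with probability at most $e^{-4\iota}$. For the first, use Lemma 2(b) and $\alpha_t\le2H/t$. For the others, use Azuma–Hoeffding and $H\sqrt{2K\iota}\le R$. The total failure probability is at most $3SAHKe^{-4\iota}=3\delta e^{-3\iota}\le\delta$. Assume (4) from now on.

**Optimism.** We show by induction over the updates that $Q_h\ge\bar Q_h^*$, and hence $V_h\ge\bar V_h^*$. This holds initially. Consider the $t$-th update of an entry.

If $t\le2K_0$, each of its bonuses so far is at least $12\sigma_{2K_0}/L$, which exceeds $H$ by (1). So the entry is at least $H$.

If $t>2K_0$, average (3) with the weights of Lemma 2.

- The first term is nonnegative by induction.
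- Visits after episode $K_0$ carry at least half of the weight and have bonus at least $6\sigma_t$. So the bonuses contribute at least $3\sigma_t$.
- The centered parts of $\zeta$ contribute at least $-2\sigma_t$, by (4).
- The conditional means of $\zeta$ contribute at least $-H\Delta\sqrt{\bar K/t}\ge-\sigma_t$, by Lemma 2(a) and (1).

The total is nonnegative, which completes the induction.

**Summation.** Let $F_h=\sum_k(V_h^k-\bar V_h^*)(s_h^k)\ge0$ and $G_h=\sum_kg_h^k\ge0$. Over the step-$h$ visits of the first $m$ episodes, Cauchy–Schwarz gives $\sum t^{-1/2}\le2\sqrt{SAm}$. Therefore

$$\sum_kb_h^k\le24\sqrt{H^3SA\iota}\,\big(L\sqrt{K_0}+(1+\epsilon)\sqrt K\big)\le48(1+\epsilon)R.$$

By optimism, Lemma 1 applies to the error of each pair visited at step $h$. There are at most $\min\{SA,K\}\le\sqrt{SAK}$ such pairs, each with $x_0\le H$. Since actions are greedy, (3) and (4) give

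$$\begin{aligned}F_h+G_h&\le\sum_k(Q_h^k-\bar Q_h^*)(s_h^k,a_h^k)\\&\le H\sqrt{SAK}+\Big(1+\frac1H\Big)\big(F_{h+1}+2R+48(1+\epsilon)R\big)\\&\le\Big(1+\frac1H\Big)F_{h+1}+102(1+\epsilon)R.\end{aligned}$$

Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The $F$ terms cancel except for $F_1\ge0$ and $F_{H+1}=0$. Thus

$$\sum_hG_h\le102e\,(1+\epsilon)HR.$$

**Regret.** Along any trajectory of any policy, the definitions of $g$ and $\zeta$ give

$$\sum_hr_h=\bar V_1^*(s_1)-\sum_hg_h+\sum_h\zeta_h.$$

Take expectations in the MDP of episode $k$, once under its optimal policy and once under $\pi_k$. Since $g\ge0$, the regret of that episode is at most $\mathbb E_k\sum_hg_h^k+2H^2\Delta\,\mathbb I[k\le\bar K]$. Summing over $k$ and using (4),

$$\mathrm{Regret}(K)\le\sum_hG_h+3HR\le300(1+\epsilon)HR.\qquad\blacksquare$$

### A.4 Proof of Theorem 2

The states are $0,1$, the actions are *go* and *stay*, and every episode starts at $0$.

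- At step 1 in state $0$, *stay* pays $1/2$ and leads to $0$.
- At step 1 in state $0$, *go* pays $0$. It leads to $1$ with probability $(1+\Delta)/2$ before the shift and $(1-\Delta)/2$ after it, and otherwise to $0$.
- At step 2, both actions pay $1$ in state $1$.

All other rewards are zero and all other transitions lead to $0$. Each *stay* before the shift and each *go* after it costs regret $\Delta/2$.

If *go* is played fewer than $K/2$ times before the shift, then *stay* is played more than $23K/48$ times, and the claim holds. So suppose that the visit count $t$ of *go* is at least $K/2$ throughout the last $K/48$ episodes. For such $t$ we have $\alpha_t\le6/K$.

Let $\xi_i$ be the centered indicator that the $i$-th play of *go* reaches state $1$. By Lemma 2(b), except with probability $Ke^{-\Delta^2K/192}\le Ke^{-\iota}\le\delta$, we have $\sum_i\alpha_t^i\xi_i\ge-\Delta/8$ for all $K/2\le t\le K$.

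We always have $V_2(1)\ge1$ and $V_2(0)\ge0$, and bonuses are nonnegative. So each target of *go* is at least the indicator of reaching state $1$. Plays after the shift carry total weight at most $(K/48)(6/K)=1/8$. Hence, in every episode after the shift,

$$Q_1(0,\textit{go})\ge\frac{1+\Delta}2-\frac\Delta8-\frac\Delta8=\frac12+\frac\Delta4.$$

In these episodes, *stay* can be chosen only if its entry exceeds $1/2$ by at least $\Delta/4$. Lemma 3, with $\beta=cW\sqrt{8\iota}$, bounds the number of such choices by

$$\frac4\Delta\big(8+12\beta\sqrt K\big)\le\frac{136(1+cW)\sqrt{K\iota}}\Delta\le\frac K{96}.$$

So *go* is played at least $K/96$ times after the shift, and the regret is at least $\Delta K/192$. $\blacksquare$

### A.5 Proof of Theorem 3

The states are $0,1,2$, and every episode starts at $0$. At step 2 the reward is $1$ in state $1$ and zero elsewhere. At step 1, *stay* pays $\rho$, chosen below, and leads to $0$. The action *go* pays $0$ and leads to $2$ before the shift and to $1$ after it. All other rewards are zero and all other transitions lead to $0$.

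First consider the run without a shift, and put $D=8+12c\sqrt{8\iota}$. Let $x_t$ be the value of $Q_1(0,\textit{go})$ after $t$ plays of *go*. Only *go* reaches state $2$, so this sequence depends neither on $\rho$ nor on when the plays occur. We may define it for all $t$ by playing *go* repeatedly.

Let $M=\lfloor16D^2\rfloor+1$. Lemma 3 gives $\sum_{t<M}x_t\le D\sqrt M<M/4$, so $x_t<1/4$ for some $t<M$. Split $[1/4,1/2)$ into $M+1$ half-open intervals of length $\eta=1/(4M+4)$. One of them, say $[\rho,\rho+\eta)$, contains none of $x_0,\dots,x_{M-1}$. This defines $\rho$.

Let $\tau<M$ be the first index with $x_\tau<\rho$. Until *go* has been played $\tau$ times, its entry is at least $\rho+\eta$. By Lemma 3, the number $n$ of plays of *stay* in that period satisfies $n\eta\le D\sqrt n$. So the $\tau$-th play of *go* occurs by episode

$$\bar K=M+\lceil D^2/\eta^2\rceil\le C\iota^3,$$

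where $C$ depends only on $c$. From then on $Q_1(0,\textit{go})<\rho\le Q_1(0,\textit{stay})$, and *go* is never played again.

Now place the shift at $\bar K$. The run is unchanged, and each later episode costs $1-\rho\ge1/2$. $\blacksquare$

### A.6 Proof of Theorem 4

For $\gamma=1/2$ the algorithm uses $H=2$. The states are $0,1$, and the run starts at $0$.

- In state $1$, both actions pay $1$ and lead to $0$.
- In state $0$, *stay* pays $1/8$ and leads to $0$.
- In state $0$, *go* pays $0$. It leads to $1$ with probability $3/4$ before the shift and $1/4$ after it, and otherwise to $0$.

The Bellman equations give $V^*=(6/11,14/11)$ and $\bar V^*=(1/4,9/8)$. So *stay* has gap $13/88$ before the shift, and *go* has gap $1/64$ after it. State $1$ never occurs twice in a row.

By induction over the updates, we always have

$$0\le\hat Q\le Q,\qquad\hat Q(1,\cdot)\ge1,\qquad\hat Q(0,\textit{stay})\ge1/4.$$

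The bonus at the $n$-th play of *stay* is at most $\beta/\sqrt n$, where $\beta=\mathcal O(c_2W\sqrt{\log T})$. When *stay* is chosen, $\hat V(0)\le\max_aQ(0,a)=Q(0,\textit{stay})$. Hence $x=Q(0,\textit{stay})-1/4\ge0$ follows (2) with $z_n\le x_{n-1}/2+\beta/\sqrt n$.

Let $X$ be the sum of $x_{n-1}$ over all plays of *stay*. Lemma 1 gives $X\le2+\frac34X+3\beta\sqrt T$, so

$$X\le8+12\beta\sqrt T=o(T).$$

If *go* is played fewer than $T/4$ times before the shift, then *stay* is played at least $0.245\,T$ times, and the claim holds. Otherwise the visit count $n$ of *go* satisfies $\alpha_n\le12/T$ after the shift. Plays after the shift then carry total weight at most $0.12$.

Each target of *go* is at least half the indicator of reaching state $1$. By Lemma 2(b), except with probability $Te^{-T/1536}$, the weighted sum of the centered indicators is at least $-1/16$ for all $T/4\le n\le T$. Throughout the period after the shift, therefore,

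$$Q(0,\textit{go})\ge\frac12\Big(\frac34-\frac{0.12}2-\frac1{16}\Big)\ge\frac14+\frac1{16}.$$

So *stay* is played at most $16X=o(T)$ times in that period. At least $T/200$ of its steps are spent in state $0$. For large $T$, *go* is thus played at least $T/400$ times after the shift, each time with gap $1/64$. $\blacksquare$

### A.7 Proofs of the Lemmas

**Proof of Lemma 1.** Multiplying (2) by $H+t$ gives

$$Hx_t+\big(tx_t-(t-1)x_{t-1}\big)=(H+1)z_t.$$

Summing over $t$ yields $H\sum_{t=1}^nx_t+nx_n=(H+1)\sum_{t=1}^nz_t$. The claim follows from $x_n\ge0$ and $\sum_{t=1}^nx_{t-1}=x_0-x_n+\sum_{t=1}^nx_t$. $\blacksquare$

**Proof of Lemma 2.** Since $\alpha_1=1$, the value $x_t$ is a convex combination of $z_1,\dots,z_t$, with weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. Consecutive weights have ratio $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i>1$, which gives (a). Also $\sum_i(\alpha_t^i)^2\le\max_i\alpha_t^i=\alpha_t$, so Azuma–Hoeffding gives (b). $\blacksquare$

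**Proof of Lemma 3.** The initial value of $Q_1(0,a)$ and all its targets are at least $\rho$. The entries at $z$ are likewise nonnegative. The bonuses of each of these three entries sum to at most $2\beta\sqrt n$.

Apply Lemma 1 to the two entries at $z$. Since the action at step 2 is greedy, the values $V_2^k(z)$ at the visits to $z$ sum to at most $2(2+3\beta\sqrt n)$. Applying Lemma 1 to $Q_1(0,a)-\rho$ now bounds the required sum by

$$2+\tfrac32\big(4+6\beta\sqrt n+2\beta\sqrt n\big)=8+12\beta\sqrt n.$$

This argument does not depend on how the actions at step 1 are chosen. $\blacksquare$
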